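# A SHORT PROOF OF SUFFICIENT SECOND ORDER CONDITIONS FOR A WEAKLY SINGULAR INTEGRAL EQUATION WITH MIXED CONTROL-STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rösch and Tröltzsch proved a second order sufficient optimality condition for a weakly singular Volterra equation with bottleneck constraints and bounded Lagrange multipliers. We derive their theorem from one estimate for linear Volterra equations. The main step is to measure the distance to the critical subspace in $L^1$, where complementarity controls it. Like the original proof, ours needs the two strongly active sets to be disjoint. This hypothesis is tacit in the original, and an example shows that it cannot be omitted.

**Keywords:** Optimal control, Volterra equation, mixed control-state constraints, strongly active sets, quadratic growth

**AMS subject classification:** 49K21, 90C48

# 1 Introduction

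This note concerns the problem

$$(P)\qquad \min\ F(y,u)=\int_0^T f(t,y(t),u(t))\,dt$$

over all $(y,u)\in C[0,T]\times L^\infty(0,T)$ with

$$y(t)=y_0(t)+\int_0^t k(t,s)\,b(s,y(s),u(s))\,ds, \tag{1.1}$$

$$0\le u(t)\le c(t)+\gamma(t)y(t)\quad\text{a.e. on }(0,T). \tag{1.2}$$

Such pairs are called *admissible*. The functions $y_0,c,\gamma$ are continuous on $[0,T]$, and $k$ is continuous on $\{0\le s<t\le T\}$.

Constraints of the form (1.2) admit bounded multipliers under suitable assumptions, see Bergounioux/Tröltzsch [1]. Given such multipliers, Rösch/Tröltzsch [10, Theorem 1] obtain quadratic growth from coercivity on a subspace defined by two strongly active sets. They treat parabolic and elliptic equations in [11], [12]. The obstacle in [10] is that $u-\bar u$ has no definite sign where the upper constraint is active. It is overcome there by two different decompositions of the control, a comparison principle for the mixed constraint, and $L^2$-estimates relating the two decompositions.

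We work with the *slack* $w$ of the strongly active constraints, which does have a sign on each of the two sets. Complementarity contributes a fixed multiple of $\|w\|_{L^1}$ to the objective. One linear Volterra equation moves the increment into the critical subspace, by an amount that is $O(\varepsilon)$ in $L^\infty$ and $O(\|w\|_{L^1}+\|u-\bar u\|_{L^2}^2)$ in $L^1$, where $\varepsilon$ bounds $\|u-\bar u\|_{L^\infty}$. The second derivative changes by at most a multiple of the product of these two bounds, and this is absorbed. The auxiliary decomposition, its comparison principle, the estimates of mixed terms and the differentiability of the control-to-state map are no longer needed.

Several ingredients are known. The critical direction we arrive at is the one called $u_0$ in [10]; what changes is the way its error is estimated. Sets on which a multiplier exceeds a threshold appear in Osmolovskii [7], Dontchev/Hager/Poore/Yang [5] and Casas/Tröltzsch/Unger [4]. Absorbing second order errors by first order growth in $L^1$ is a standard device in this theory. Passing to a critical direction by an error bound of Hoffman type is also classical. For control constraints and ordinary differential equations we refer to Osmolovskii [8], and to [9] for a simplified treatment. Other sufficient conditions, for integral equations or mixed constraints, assume a Legendre form (Bonnans/de la Vega/Dupuis [3]) or a cost of the form $\ell(y)+\frac\nu2u^2$ (Khanh [6]). Neither is assumed here.

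One point in the statement of [10, Theorem 1] needs care. Its proof defines $u_0$ by separate formulas on the two strongly active sets, and so presupposes that they are disjoint. We state this hypothesis explicitly. Section 5 shows that the theorem is false without it, and Remark 1 gives a version for overlapping sets.

Our standing assumptions are those of [10]. Primes denote derivatives with respect to $(y,u)$.

(A1) The functions $f,b$ are measurable in $t$ and $C^2$ in $(y,u)$. On each bounded set of $(y,u)$, and uniformly for almost all $t$, they are bounded together with their first and second derivatives, and $f'',b''$ have a nondecreasing modulus of continuity $\eta$ with $\eta(0+)=0$. Moreover, $b_y\ge0$, $b_u\ge0$, and $b$ is globally Lipschitz in $y$, uniformly in $(t,u)$.

(A2) $0\le k(t,s)\le c_k(t-s)^{-\alpha}$ for some $\alpha\in(0,1)$.

(A3) $c>0$ and $\gamma\ge0$.

# 2 Preliminary results

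We write $\|\cdot\|_q$ for the norm of $L^q(0,T)$, also for pairs of functions, and put $(Kg)(t)=\int_0^tk(t,s)g(s)\,ds$. For bounded $g$ the function $Kg$ is continuous, being the uniform limit of the functions obtained by cutting $k$ off continuously near the diagonal. The following lemma is standard. Its proof uses the weighted norms of Bielecki [2], as does [10].

**Lemma 1** *Let $a,g\in L^\infty(0,T)$ and $\|a\|_\infty\le M$. The equation*

$$z=K(az+g) \tag{2.1}$$

*has exactly one solution $z\in C[0,T]$. It satisfies $\|z\|_q\le C\|g\|_q$ for $1\le q\le\infty$, where $C$ depends only on $M,T,c_k,\alpha$. If $a,g\ge0$, then $z\ge0$.*

**Proof:** In the equivalent norm $\|e^{-\lambda t}z\|_q$, Young's convolution inequality bounds the norm of $K$ by $\theta=c_k\int_0^Tt^{-\alpha}e^{-\lambda t}dt$. Choose $\lambda>0$ so large that $\theta M\le\frac12$. Taking $q=\infty$, we see that $z\mapsto K(az+g)$ is a contraction of $C[0,T]$. Its fixed point satisfies $\|e^{-\lambda t}z\|_q\le2\theta\|e^{-\lambda t}g\|_q$ for every $q$. If $a,g\ge0$, all iterates starting from $0$ are nonnegative. □

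Fix an admissible pair $(\bar y,\bar u)$, and let $\bar b_y,\bar b_u$ be the derivatives of $b$ along it. For $g\in L^\infty(0,T)$, denote by $S'g$ the solution $\zeta$ of the linearized equation $\zeta=K(\bar b_y\zeta+\bar b_ug)$. By Lemma 1, $S'$ extends to a bounded operator in $L^2(0,T)$ that preserves nonnegativity. Hence so does its adjoint $S'^*$.

In Sections 2–4, $(y,u)$ is any admissible pair with $\|u-\bar u\|_\infty\le\varepsilon\le1$, and

$$x=(z,h):=(y-\bar y,\;u-\bar u).$$

Constants $C$ never depend on $(y,u)$ or $\varepsilon$. Write

$$b(\cdot,y,u)-b(\cdot,\bar y,u)=az,\qquad b(\cdot,\bar y,u)-b(\cdot,\bar y,\bar u)=g,$$

with $a=0$ where $z=0$. Then $|a|\le C$ and $|g|\le C|h|$ by (A1), and $z$ solves (2.1). Therefore

$$\|x\|_2\le C\|h\|_2,\qquad\|x\|_\infty\le C\varepsilon. \tag{2.2}$$

In particular, (A1) is needed below only on one fixed bounded set.

# 3 Optimality system and an auxiliary estimate

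For multipliers $\bar p\in C[0,T]$ and $\bar\mu_1,\bar\mu_2\in L^\infty(0,T)$, the Lagrange functional is

$$L(y,u)=F(y,u)+\int_0^T\Big[\bar p\,\big(y-y_0-Kb(\cdot,y,u)\big)-\bar\mu_1u+\bar\mu_2(u-c-\gamma y)\Big]dt,$$

and the first order system reads

$$(FON)\qquad L'(\bar y,\bar u)=0,\qquad\bar\mu_1,\bar\mu_2\ge0,\qquad\bar\mu_1\bar u=\bar\mu_2(c+\gamma\bar y-\bar u)=0\quad\text{a.e.}$$

We assume that (FON) holds. By Fubini's theorem, $L$ differs by an affine functional from $\int_0^TH(t,y,u)\,dt$, where

$$H=f-(K^*\bar p)\,b,\qquad(K^*\bar p)(s)=\int_s^Tk(t,s)\bar p(t)\,dt.$$

The function $K^*\bar p$ is bounded. Thus the second derivative at $(\bar y,\bar u)$,

$$L''[\xi]^2=\int_0^T\xi^\top H''(t,\bar y,\bar u)\,\xi\,dt,$$

is a quadratic form with bounded coefficients.

**Definition 1** ([10]) *For $\delta_1,\delta_2>0$, the strongly active sets are*

$$A_1=\{\bar\mu_1\ge\delta_1\},\qquad A_2=\{\bar\mu_2-S'^*(\gamma\bar\mu_2)\ge\delta_2\}.$$

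*The critical subspace consists of all $(h_y,h_u)\in C[0,T]\times L^\infty(0,T)$ with*

$$h_y=S'h_u,\qquad h_u=0\ \text{ a.e. on }A_1,\qquad h_u=\gamma h_y\ \text{ a.e. on }A_2.$$

Since $S'^*(\gamma\bar\mu_2)\ge0$, we have

$$\bar\mu_i\ge\sigma:=\min(\delta_1,\delta_2)\quad\text{a.e. on }A_i,\qquad i=1,2. \tag{3.1}$$

On $A_1\cap A_2$, complementarity gives $0=\bar u=c+\gamma\bar y$. So $A_1\cap A_2$ is a null set whenever $c+\gamma\bar y>0$ a.e., for instance if $\bar y\ge0$.

Let $\chi_i$ be the characteristic function of $A_i$. The signed slack of the strongly active constraints is

$$w:=\chi_1h+\chi_2(h-\gamma z).$$

**Lemma 2** *Under (FON),*

$$F(y,u)-F(\bar y,\bar u)\ \ge\ \tfrac12L''[x]^2+\sigma\|w\|_1-C\eta(C\varepsilon)\|h\|_2^2. \tag{3.2}$$

**Proof:** Complementarity and admissibility give

$$\bar\mu_1u=\bar\mu_1|h|,\qquad\bar\mu_2(c+\gamma y-u)=\bar\mu_2|h-\gamma z|.$$

Hence

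$$F(y,u)-F(\bar y,\bar u)=L(y,u)-L(\bar y,\bar u)+\int_0^T\big(\bar\mu_1|h|+\bar\mu_2|h-\gamma z|\big)\,dt.$$

By (3.1), the integral is at least $\sigma\|w\|_1$. Since $L'(\bar y,\bar u)=0$, Taylor's formula for $H$, applied at each $t$, shows that $L(y,u)-L(\bar y,\bar u)$ differs from $\frac12L''[x]^2$ by at most $C\eta(C\|x\|_\infty)\|x\|_2^2$. Now use (2.2). □

# 4 The sufficient condition

**Theorem 1** (Rösch/Tröltzsch [10]) *Assume (A1)–(A3). Let the admissible pair $(\bar y,\bar u)$ satisfy (FON), and let $A_1,A_2$ be disjoint up to a null set. Suppose that, for some $\delta>0$,*

$$(SSC)\qquad L''[h_y,h_u]^2\ge\delta\|h_u\|_2^2\quad\text{on the critical subspace.}$$

*Then for each $\delta_s\in(0,\delta/2)$ there is $\varepsilon>0$ such that*

$$F(y,u)-F(\bar y,\bar u)\ge\delta_s\|u-\bar u\|_2^2$$

*for all admissible $(y,u)$ with $\|u-\bar u\|_\infty\le\varepsilon$. In particular, $\bar u$ is locally optimal in $L^\infty(0,T)$.*

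**Proof:** By the state equation and Taylor's formula for $b$,

$$z=K(\bar b_yz+\bar b_uh+r),\qquad|r|\le C|x|^2. \tag{4.1}$$

Define a correction $e=(e_y,e_u)$ by

$$e_y=K(\bar b_ye_y+\bar b_ue_u+r),\qquad e_u=w+\chi_2\gamma e_y. \tag{4.2}$$

Eliminating $e_u$ gives (2.1) with $a=\bar b_y+\chi_2\gamma\bar b_u$ and $g=\bar b_uw+r$. So $e\in C[0,T]\times L^\infty(0,T)$ exists. Lemma 1 for $q=\infty$ and $q=1$, together with (2.2), yields

$$\|e\|_\infty\le C\varepsilon,\qquad\|e\|_1\le C\big(\|w\|_1+\|h\|_2^2\big). \tag{4.3}$$

The pair $x-e$ lies in the critical subspace. Indeed, subtracting (4.2) from (4.1) gives $z-e_y=S'(h-e_u)$. As the two sets are disjoint, $h-e_u=0$ on $A_1$ and $h-e_u=\gamma(z-e_y)$ on $A_2$.

Put $Q[h_y,h_u]=L''[h_y,h_u]^2-\delta\|h_u\|_2^2$. Then $Q[\xi]=\int_0^T\xi^\top B\xi\,dt$ with a bounded symmetric matrix function $B$, and (SSC) gives $Q[x-e]\ge0$. By (2.2) and (4.3),

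$$Q[x]\ \ge\ Q[x]-Q[x-e]=\int_0^T(2x-e)^\top Be\,dt\ \ge\ -C\varepsilon\big(\|w\|_1+\|h\|_2^2\big).$$

Inserting this in (3.2), we obtain

$$F(y,u)-F(\bar y,\bar u)\ \ge\ \Big(\frac\delta2-C\varepsilon-C\eta(C\varepsilon)\Big)\|h\|_2^2+(\sigma-C\varepsilon)\|w\|_1.$$

For small $\varepsilon$, the first coefficient is at least $\delta_s$ and the second is nonnegative. □

The original proof gives $\delta_s=\delta/16$.

**Remark 1** *The definition of $A_1,A_2$ and the sign conditions on $k,b_y,b_u,c,\gamma$ served only to obtain (3.1). Hence Theorem 1 holds without these sign conditions, with $|k|\le c_k(t-s)^{-\alpha}$ in (A2), if the critical subspace is formed from any two disjoint measurable sets satisfying (3.1) with some $\sigma>0$. In particular:*

*(a) If the sets of Definition 1 overlap, the theorem holds with $A_2\setminus A_1$ in place of $A_2$. To our recollection, the later papers [11], [12] adopt this convention.*

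*(b) One may use the larger set $\{\bar\mu_2\ge\delta_2\}\setminus A_1$, which weakens (SSC). This choice also covers the case $b_y\le0$ arising from the heat equation in [10, Section 5], without a maximum principle.*

# 5 An example with overlapping sets

This section is independent of the proof above. It shows that Theorem 1 fails if disjointness is simply omitted. Let $T=2$, $\bar u(t)=\max(1-t,0)$, and let $\chi$ be the characteristic function of $(1,2]$. Take

$$k(t,s)=e^{-ts},\quad b=u-\bar u(t),\quad f=\chi(t)\,y-(u-\bar u(t))^2,\quad y_0=2\bar u-1,\quad c=\gamma=1.$$

Assumptions (A1)–(A3) hold, $\bar y=y_0$, and $S'=K$. In terms of the increments, the problem reads

$$z=Kh,\qquad-\bar u\le h\le\bar u+z,\qquad F(y,u)-F(\bar y,\bar u)=\int_1^2z\,dt-\|h\|_2^2.$$

The system (FON) is satisfied with $\bar p=0$ and $\bar\mu_1=\bar\mu_2=\chi$. Since $K^*\chi\ge0$ everywhere and $K^*\chi\le e^{-1}$ on $(1,2]$, the choice $\delta_1=\delta_2=\frac12$ gives $A_1=A_2=(1,2]$.

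For a critical direction, both $h_u$ and $h_y$ vanish on $(1,2]$. The entire function $t\mapsto\int_0^1e^{-ts}h_u(s)\,ds$ therefore vanishes on $(1,2]$, hence everywhere, and so $h_u=0$. Thus the critical subspace is $\{0\}$, and (SSC) holds.

Now fix $\varepsilon\in(0,\frac12]$. Put $h_n(t)=\varepsilon\sin nt$ on $[0,\frac12]$ and $h_n=0$ elsewhere. As $e^{-ts}$ is positive and nonincreasing in $s$, the second mean value theorem gives, for some $\tau=\tau(t,n)$,

$$z_n(t):=(Kh_n)(t)=\varepsilon\int_0^\tau\sin ns\,ds\in[0,2\varepsilon/n].$$

Since also $|h_n|\le\bar u$, the pair $(\bar y+z_n,\bar u+h_n)$ is admissible. But $\|h_n\|_\infty\le\varepsilon$ and

$$F(\bar y+z_n,\bar u+h_n)-F(\bar y,\bar u)\to-\varepsilon^2/4\qquad(n\to\infty).$$

Hence $\bar u$ is not locally optimal.
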